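# Which inconsistency index should be minimised to complete a pairwise comparison matrix? A characterisation for triad-based indices

Claude

*Autonomous unpublished manuscript*

> "*The maximin rule tells us to rank alternatives by their worst possible outcomes.*" (Rawls, 1971, §26)

**Abstract.** The missing entries of a pairwise comparison matrix are usually estimated by minimising inconsistency. If the known comparisons have a common intensity and form a connected directed acyclic graph, the lexicographically optimal completion is known to yield weights that respect all of them. We prove a converse. Take any inconsistency ranking that depends monotonically on the distribution of triad inconsistencies, regardless of matrix size, and derive the weights by the eigenvector or the logarithmic least squares method. Ordinal violations are avoided for all such graphs and intensities if and only if the ranking refines that of the Koczkodaj index. Within this class, the Koczkodaj index is therefore the only continuous solution up to increasing transformations, and the lexicographic ranking is the only solution satisfying an independence axiom. For $n$ items and logarithmic least squares weights, we also show that the exponent needed for the $p$-norm of the logarithmic triad inconsistencies to exclude violations is $(1+o(1))\,n\log n$.

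***MSC* class:** 90B50, 91B08

***JEL* classification number:** C44, D71

## 1 Introduction

A standard way to handle missing pairwise comparisons is to choose the values that minimise an inconsistency index (Koczkodaj et al., 1999; Bozóki et al., 2010). There are many indices, and hence many completion methods (Tekile et al., 2023).

One test of a method is whether it respects the stated preferences when they contain no cycle. The incomplete eigenvector and logarithmic least squares methods fail this test (Csató and Rónyai, 2016). Csató (2024) proves that the lexicographically optimal completion of Ágoston and Csató (2024) passes it, and asks which other pairs of completion and weighting methods do. The recent survey of Csató and Bozóki (2026) reports these three results, but no necessary condition. Thus, it has remained unclear whether the test singles out the lexicographic completion or admits many competitors.

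We answer this question for all *triad-based* inconsistency rankings, which depend monotonically on the distribution of triad inconsistencies and not otherwise on the size of the matrix. The weights may come from any *row-average* method, a class containing the eigenvector and logarithmic least squares methods. No additivity, convexity or continuity of the ranking is assumed. In this setting, the following results hold.

- A ranking avoids ordinal violations if and only if it always prefers the matrix whose worst triad is less inconsistent (Theorem 1).
- The only continuous indices that avoid them are increasing transformations of the Koczkodaj index (Corollary 1).
- The only ranking that avoids them and satisfies an independence axiom is the lexicographic one (Theorem 2).

These results concern all matrix sizes together. For a given size and logarithmic least squares weights, Theorem 3 determines asymptotically how close a $p$-norm must be to the maximum norm.

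The view of an index as an aggregate of triad inconsistencies is developed by Brunelli and Fedrizzi (2019). Csató (2018) characterises the Koczkodaj ranking by six axioms, one of which requires every matrix to be exactly as inconsistent as one of its triads. Here, the decisive role of a single triad is derived from a requirement on the final priorities. Theorem 2 is related in spirit to the characterisations of leximin in social choice (Hammond, 1976; d'Aspremont and Gevers, 1977), but it uses no equity axiom. Furtado and Johnson (2025) study completions that minimise the worst triad. Faramondi et al. (2020) take a different route and impose ordinal constraints on the weights directly.

Section 2 gives the definitions, Section 3 contains the results, and Section 4 concludes. The proof of Theorem 3 is in the Appendix.

## 2 Preliminaries

All matrices have at least three rows, and all logarithms are natural.

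### 2.1 Pairwise comparison matrices and weighting methods

**Definition 1.** *Pairwise comparison matrix*: A positive $n\times n$ matrix $\mathbf B=[b_{ij}]$ with $b_{ij}b_{ji}=1$ for all items $i,j$.

We write $\beta_{ij}=\log b_{ij}$, and $\gamma_{ij}=\log c_{ij}$ for a matrix called $\mathbf C$. A *weighting method* assigns a positive vector $\mathbf w$ to every pairwise comparison matrix.

**Definition 2.** *Row-average method*: A weighting method that orders the items of every matrix $\mathbf B$ in the same way as the scores
$$S(i)=\sum_{k=1}^n\omega_k\,\varphi(\beta_{ik}).$$
Here $\varphi$ is a fixed function with a continuous and positive derivative. The numbers $\omega_k>0$ sum to one and may depend on $\mathbf B$, but the ratios $\omega_k/\omega_l$ must be bounded by a function of $K$ alone whenever all $|\beta_{ij}|\le K$.

The logarithmic least squares method (Crawford and Williams, 1985) has $\varphi(x)=x$ and $\omega_k=1/n$. The eigenvector method (Saaty, 1977) has $\varphi(x)=e^x$ and $\omega_k=w_k$, where $\mathbf{Bw}=\lambda_{\max}\mathbf w$ implies $w_k/w_l\le e^{2K}$. The average of the normalised columns and the inverse left eigenvector are further examples.

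For a row-average method and $K>0$, there is a constant $\Lambda$, independent of $n$, such that
$$\frac{x-x'}{\Lambda n}\le\omega_k\left[\varphi(x)-\varphi(x')\right]\le\frac{\Lambda(x-x')}{n}\tag{1}$$
whenever all $|\beta_{ij}|\le K$ and $-K\le x'\le x\le K$.

### 2.2 Triads and inconsistency rankings

A *triad* is a set of three items. Its logarithmic inconsistency is
$$\tau_{ijk}=|\beta_{ij}+\beta_{jk}+\beta_{ki}|,$$
and it is *consistent* if $\tau_{ijk}=0$. Let $\kappa(\mathbf B)=\max\tau_{ijk}$. The Koczkodaj index (Koczkodaj, 1993; Duszak and Koczkodaj, 1994) equals $1-e^{-\kappa(\mathbf B)}$. For $t>0$, let $F_{\mathbf B}(t)$ be the share of the triads of $\mathbf B$ with $\tau_{ijk}\ge t$.

**Definition 3.** *Inconsistency ranking*: A reflexive and transitive relation $\preceq$ on the pairwise comparison matrices of all sizes.

We read $\mathbf B\preceq\mathbf C$ as "$\mathbf B$ is at most as inconsistent as $\mathbf C$", and denote the strict part by $\prec$. Every real-valued index induces a ranking.

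**Definition 4.** *Triad-based ranking*: A ranking such that $\mathbf B\preceq\mathbf C$ whenever $F_{\mathbf B}(t)\le F_{\mathbf C}(t)$ for all $t>0$. The two matrices may differ in size.

The mean of $f(\tau_{ijk})$ is triad-based for every non-decreasing $f$, and it leads to the same completions as the corresponding sum. This covers the geometric consistency index, where $f(\tau)=\tau^2/3$, and the index of Peláez and Lamata (2003), where $f(\tau)=e^\tau+e^{-\tau}-2$. The Koczkodaj index, the quantiles of the triad inconsistencies, and all monotone combinations of these indices are also triad-based.

**Definition 5.** *Lexicographic ranking*: Two matrices are equivalent if $F_{\mathbf B}=F_{\mathbf C}$. Otherwise, $\mathbf B\prec\mathbf C$ if $F_{\mathbf B}(t)<F_{\mathbf C}(t)$ at the largest $t$ where the two functions differ.

For matrices of equal size, this ranking compares the worst triads first, then the second worst, and so on. Minimising it gives the completion of Ágoston and Csató (2024).

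**Definition 6.** *Independence*: A ranking is *independent* if $\mathbf B\prec\mathbf C$ and the pointwise inequality $F_{\mathbf C'}-F_{\mathbf B'}\ge F_{\mathbf C}-F_{\mathbf B}$ imply $\mathbf B'\prec\mathbf C'$.

In words, if a change in the distribution of triads is a deterioration, then the same change, or a worse one, is a deterioration from any starting point. Every mean of $f(\tau_{ijk})$ with a non-decreasing $f$ is independent.

### 2.3 Directed acyclic graphs and completions

**Definition 7.** *CDAG-based matrix* (Csató, 2024): Take a weakly connected directed acyclic graph (CDAG) on the items and an intensity $\alpha>1$. For each arc $i\to j$, the entries $(i,j)$ and $(j,i)$ are $\alpha$ and $1/\alpha$. The diagonal entries are one, and all other entries are missing.

Throughout, $a=\log\alpha$. A *completion* is a pairwise comparison matrix that agrees with all known entries. It is *optimal* if it is at most as inconsistent as every other completion.

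**Definition 8.** *Ordinal violation*: Given a weighting method, a completion has an *ordinal violation* if its weights satisfy $w_i\le w_j$ for some arc $i\to j$. Otherwise, it is *violation-free*.

### 2.4 The research question

**Definition 9.** *Avoiding ordinal violations*: A ranking *avoids ordinal violations* with a weighting method if the following holds for every CDAG-based matrix, of any size and intensity. For each completion $\mathbf C$ with an ordinal violation, there is a violation-free completion $\mathbf B\prec\mathbf C$.

When optimal completions exist, this says exactly that all of them are violation-free. The formulation above saves us from assuming their existence. Our question is which rankings have this property.

## 3 The main results

A row-average method is fixed in Sections 3.1–3.3.

### 3.1 Auxiliary results

Let $\eta_n=6/[n(n-1)]$, the share of $n-2$ triads among all $\binom n3$.

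**Lemma 1.** *Let $\mathbf B$ be a completion of a CDAG-based matrix with $n$ items.*

*(a) If $\kappa(\mathbf B)\ge3t>0$, then $F_{\mathbf B}(t)\ge\eta_n$.*

*(b) If a chain of $d$ known comparisons joins $i$ and $j$, then $|\beta_{ij}|\le d\,[a+\kappa(\mathbf B)]$.*

*(c) If $\kappa(\mathbf B)\le a+\varepsilon$ with $\varepsilon\ge0$ and $i\to j$ is an arc, then $\beta_{ik}\ge\beta_{jk}-\varepsilon$ for all $k$.*

*Proof.* (a) Let $\tau_{ijk}\ge3t$. For each of the other $n-3$ items $l$, we have $\tau_{ijk}\le\tau_{ijl}+\tau_{jkl}+\tau_{kil}$, so one of these three terms is at least $t$. Together with $\{i,j,k\}$, this gives $n-2$ distinct triads.

(b) Apply $|\beta_{ik}|\le|\beta_{ij}|+|\beta_{jk}|+\kappa(\mathbf B)$ along the chain.

(c) This is the inequality $a+\beta_{jk}-\beta_{ik}\le a+\varepsilon$. ∎

Let $d(i,j)$ be the length of a shortest directed path from $i$ to $j$. For $\varepsilon\ge0$, define the completion $\mathbf C_\varepsilon$ by
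$$\gamma_{ij}=-\gamma_{ji}=\max\{0;\ a-\varepsilon\,[d(i,j)-1]\}$$
if $j\ne i$ is reachable from $i$, and by $\gamma_{ij}=0$ if neither item is reachable from the other. The matrix $\mathbf C_0$ is the one constructed by Csató (2024). For $\varepsilon>0$, preferences fade along long paths.

**Lemma 2.** $\kappa(\mathbf C_\varepsilon)\le a+\varepsilon$.

*Proof.* Let $i,j,k$ be in topological order, so that $\gamma_{ij},\gamma_{jk},\gamma_{ik}\in[0,a]$. Then $\gamma_{ij}+\gamma_{jk}-\gamma_{ik}$ is at least $-a$, and it is at most $a$ if $\gamma_{ij}$ or $\gamma_{jk}$ is zero. If both are positive, then $d(i,k)\le d(i,j)+d(j,k)$ gives $\gamma_{ik}\ge\gamma_{ij}+\gamma_{jk}-a-\varepsilon$. ∎

Next, we introduce two families of CDAGs on which the absence of violations forces many inconsistent triads. For sets of items, $X\to Y$ means that there is an arc from each item of $X$ to each item of $Y$.

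The graph $H(m,h,\ell)$ consists of sets $X,Y$ of size $m$, sets $U,V$ of size $h$, and items $z_1,\dots,z_\ell$. Its arcs are
$$X\to U\to z_1\to\dots\to z_\ell\to V\to Y\qquad\text{and}\qquad X\to Y.$$
For $\ell=0$, the middle part is $U\to V$. The graph has $n=2m+2h+\ell$ items.

**Lemma 3.** *For $0<s<a\le K$, there is $\delta\in(0,1/3]$ with the following property. If $2h+\ell\le\delta n$, then every violation-free completion $\mathbf B$ for $H(m,h,\ell)$ with all $|\beta_{ij}|\le K$ satisfies $F_{\mathbf B}(s)\ge\delta h/n$.*

*Proof.* Take $\Lambda$ from (1), and choose $\delta\in(0,1/3]$ with $(1-2\delta)(a-s)/\Lambda>4\delta K\Lambda$.

Fix $u\in U$ and $v\in V$. A directed path leads from $u$ to $v$, hence $S(u)>S(v)$. Call $x\in X$ exceptional if $\beta_{xv}\ge s$, and $y\in Y$ exceptional if $\beta_{uy}\ge s$. Every other item $k\in X\cup Y$ satisfies $\beta_{vk}-\beta_{uk}>a-s$. If fewer than $\delta n$ items were exceptional, this inequality would hold for all but at most $2\delta n$ items. Then (1) would give the contradiction
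$$S(v)-S(u)\ge(1-2\delta)(a-s)/\Lambda-4\delta K\Lambda>0.$$

Thus, at least $\delta n$ items are exceptional. For all $x\in X$ and $y\in Y$, we have $\tau_{xvy}=|\beta_{xv}|$ and $\tau_{xuy}=|\beta_{uy}|$. Each exceptional item therefore gives $m\ge n/3$ triads of inconsistency at least $s$. Taking $h$ disjoint pairs $(u,v)$, we obtain at least $h\delta n^2/3$ distinct such triads, out of fewer than $n^3/6$. ∎

The graph $G(q,m,\ell)$ has $q\ge2$ *blocks* $N_1,\dots,N_q$ of $m\ge3$ items each, and the following arcs.

- Block $N_r$ has a first item $x_r$, a last item $y_r$, and $m-2$ *inner* items. It contains the arc $x_r\to y_r$, and the arcs $x_r\to i\to y_r$ for every inner item $i$.
- For $r<q$, a directed path of $\ell\ge1$ arcs leads from $y_r$ to $x_{r+1}$ through $\ell-1$ new items.
- A further item $o$ has an arc to every other item.

A pair $(i,j)$ is a *cross pair* if $i\in N_r$ and $j\in N_{r'}$ for some $r<r'$.

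**Lemma 4.** *Fix $a$, $q$ and $\sigma>0$. There is $\varepsilon_0>0$ such that the following holds for every $\varepsilon\in(0,\varepsilon_0]$, every $\ell$, and all sufficiently large $m$. If $\mathbf B$ is a violation-free completion for $G(q,m,\ell)$ with $\kappa(\mathbf B)\le a+\varepsilon$, then all but at most $\sigma m^2$ cross pairs satisfy $|\beta_{ij}-a|\le\sigma$.*

*Proof.* Let $\varepsilon\le a$. The constants hidden in $O(\cdot)$ depend only on $a$, $q$ and the weighting method. Since $\tau_{oij}=|\beta_{ij}|$ for $i,j\ne o$, we have
$$|\beta_{ij}|\le a+\varepsilon\quad\text{for all }i,j.\tag{2}$$
Hence (1) applies with $K=2a$. Take $m$ so large that at most $\varepsilon m$ items are not inner items. Their $\omega_k$ sum to $O(\varepsilon)$, and $n=O(m)$.

Write $\omega(N)=\sum_{k\in N}\omega_k$. Let $N_{<r}$ and $N_{>r}$ be the unions of the blocks before and after $N_r$. Use the known entries for the inner items of $N_r$, and Lemma 1(c) for all other items. This gives
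$$S(x_r)-S(y_r)\ge[\varphi(a)-\varphi(-a)]\,\omega(N_r)-O(\varepsilon).$$
Furthermore, $S(y_r)>S(x_{r+1})$ for $r<q$ because $\mathbf B$ is violation-free, and $S(y_q)\ge\varphi(-a)-O(\varepsilon)$ by (2). Adding these inequalities from the last block backwards,
$$S(y_r)\ge\varphi(-a)\,\omega(N_{<r}\cup N_r)+\varphi(a)\,\omega(N_{>r})-O(\varepsilon).\tag{3}$$

Now let $i\in N_r$. Either $i=y_r$ or $i\to y_r$, so $\beta_{y_rk}\le\beta_{ik}+\varepsilon$ for all $k$. Therefore,
$$S(y_r)\le\varphi(-a)\,\omega(N_r)+\sum_{k\in N_{<r}\cup N_{>r}}\omega_k\varphi(\beta_{ik})+O(\varepsilon).\tag{4}$$
Combine (3) and (4), and replace $a$ by $a+\varepsilon$ at a cost of $O(\varepsilon)$:
$$\sum_{k\in N_{>r}}\omega_k[\varphi(a+\varepsilon)-\varphi(\beta_{ik})]\le\sum_{k\in N_{<r}}\omega_k[\varphi(\beta_{ik})-\varphi(-a-\varepsilon)]+O(\varepsilon).$$
For a cross pair $(i,k)$, put $\theta_{ik}=a+\varepsilon-\beta_{ik}$, which is non-negative by (2). Then (1) yields
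$$\sum_{k\in N_{>r}}\theta_{ik}\le\Lambda^2\sum_{k\in N_{<r}}\theta_{ki}+O(\varepsilon m).$$

Let $\Theta_r$ be the sum of $\theta_{ik}$ over $i\in N_r$ and $k\in N_{>r}$. Summing the last inequality over $i\in N_r$,
$$\Theta_r\le\Lambda^2(\Theta_1+\dots+\Theta_{r-1})+O(\varepsilon m^2).$$
By induction on $r$, we get $\sum_r\Theta_r\le\Gamma\varepsilon m^2$, where $\Gamma>0$ does not depend on $\varepsilon$, $\ell$ or $m$.

Set $\varepsilon_0=\min\{a;\sigma;\sigma^2/\Gamma\}$. By (2), a cross pair with $|\beta_{ik}-a|>\sigma$ has $\theta_{ik}>\sigma$. There are at most $\Gamma\varepsilon m^2/\sigma\le\sigma m^2$ such pairs. ∎

### 3.2 The rankings that avoid ordinal violations

**Theorem 1.** *A triad-based inconsistency ranking avoids ordinal violations with a row-average method if and only if it refines the Koczkodaj ranking, that is,*
$$\kappa(\mathbf B)<\kappa(\mathbf C)\ \Longrightarrow\ \mathbf B\prec\mathbf C\qquad\text{for all pairwise comparison matrices }\mathbf B,\mathbf C.\tag{5}$$

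*Proof.* Sufficiency is the argument of Csató (2024). If a completion has $\kappa\le a$, then Lemma 1(c) gives $\beta_{ik}\ge\beta_{jk}$ for every arc $i\to j$ and every $k$, strictly for $k=j$. Such a completion is violation-free. By Lemma 2, $\mathbf C_0$ is one of them, and (5) ranks it strictly below every completion with a violation.

For necessity, assume that the ranking avoids ordinal violations. For $\eta,\eta'\in(0,1]$ and $s,t>0$, write
$$(\eta,t)\leadsto(\eta',s)$$
if, for every matrix $\mathbf D$ with $F_{\mathbf D}(t)\ge\eta$, there is a matrix $\mathbf D'\prec\mathbf D$ with $F_{\mathbf D'}(s)\ge\eta'$. This relation is transitive, and it remains valid if $\eta$ or $t$ is increased. We will show that
$$(\eta,t)\leadsto(1,s)\qquad\text{for all }\eta\text{ and all }s<t.\tag{6}$$

Call a matrix $\mathbf C$ *$(\eta,t)$-small* if $\kappa(\mathbf C)<t$ and the share of its inconsistent triads is at most $\eta$. By Definition 4,
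$$\mathbf C\text{ is }(\eta,t)\text{-small and }F_{\mathbf D}(t)\ge\eta\ \Longrightarrow\ \mathbf C\preceq\mathbf D.\tag{7}$$
Statement (6) implies (5). Indeed, if $\kappa(\mathbf B)<s<t=\kappa(\mathbf C)$, then (6) provides $\mathbf D'\prec\mathbf C$ with $F_{\mathbf D'}(s)=1$, and $\mathbf B\preceq\mathbf D'$ by (7).

A *rival* of a completion $\mathbf C$ is a violation-free completion $\mathbf B$ of the same incomplete matrix such that $\mathbf B=\mathbf C$ or $\mathbf B\prec\mathbf C$. Two observations will be used repeatedly.

**(O1)** *Let $\mathbf C$ be an $(\eta,t)$-small completion and $\eta<\eta'$. If every rival $\mathbf B$ of $\mathbf C$ has $F_{\mathbf B}(s)\ge\eta'$, then $(\eta,t)\leadsto(\eta',s)$.*

Since $F_{\mathbf C}(s)<\eta'$, the matrix $\mathbf C$ is not its own rival, so it has a violation. By Definition 9, it has a rival $\mathbf B\prec\mathbf C$. By (7), $\mathbf B\prec\mathbf D$ whenever $F_{\mathbf D}(t)\ge\eta$.

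**(O2)** *If $(\eta,t)\leadsto(\eta',s)$, the matrix $\mathbf C$ is $(\eta',s)$-small, and $\mathbf B\preceq\mathbf C$, then $F_{\mathbf B}(t)<\eta$.*

Otherwise, some $\mathbf D'$ would satisfy $\mathbf D'\prec\mathbf B\preceq\mathbf C\preceq\mathbf D'$.

We prove (6) in four steps. Through (O2), each step bounds the worst triad of the rivals in the next one.

**Step 1.** *For every $t>0$, we have $(n^{-2},36t)\leadsto(n^{-8/9},t)$ if $n$ is large enough.*

Fix $a>0$. For a small $\eta>0$, let $n$ be the least even number with $\eta_n\le\eta$. Then $n\le3\eta^{-1/2}$, and $n\to\infty$ as $\eta\to0$. Consider $H(m,1,0)$ with $n$ items, where $U=\{u\}$ and $V=\{v\}$.

Put $g_i=a$ on $X\cup V$ and $g_i=0$ on $U\cup Y$. Define a completion $\mathbf C$ by $\gamma_{ij}=g_i-g_j$, except that $\gamma_{uv}=-\gamma_{vu}=a$. The $n-2$ triads containing both $u$ and $v$ have inconsistency $2a$, and all others are consistent. Thus, $\mathbf C$ is $(\eta_n,3a)$-small.

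Every rival $\mathbf B$ has $\kappa(\mathbf B)<9a$. Otherwise, $\mathbf B\ne\mathbf C$, while Lemma 1(a) and (7) give $\mathbf C\preceq\mathbf B$. Any two items are joined by at most two known comparisons, so all $|\beta_{ij}|\le20a$ by Lemma 1(b). For small $\eta$, Lemma 3 now gives $F_{\mathbf B}(a/2)\ge\delta/n\ge\eta^{2/3}$.

By (O1), $(\eta,3a)\leadsto(\eta^{2/3},a/2)$ for all sufficiently small $\eta$. Taking $a=12t$ and then $a=2t$, we obtain
$$(\eta,36t)\leadsto(\eta^{2/3},6t)\leadsto(\eta^{4/9},t)$$
for all sufficiently small $\eta$, which proves the claim.

**Step 2.** *For $0<s<t$, there is $c>0$ such that $(\eta,t)\leadsto(c,s)$ for every $\eta$.*

Choose $a\in(s,t)$ and $\ell\ge1$ with $aL/\ell<t$, where $L=\ell+2$. Take $\delta$ from Lemma 3 for $K=109Lt$. Consider $H(m,h,\ell)$, where $n$ is large, $n-\ell$ is even, and $h=\lceil\delta n/3\rceil$. Then $2h+\ell\le\delta n$.

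Place the items on a cycle of length $L$: put $X\cup V$ at position $0$, $U\cup Y$ at position $1$, and $z_r$ at position $r+1$. Let $\gamma_{ij}=0$ for items at the same position. If $j$ is $d\in\{1,\dots,L-1\}$ steps after $i$ on the cycle, let
$$\gamma_{ij}=a(L-2d)/\ell.$$
This matrix is skew-symmetric and every arc has $d=1$, so it defines a completion $\mathbf C$.

A triad with a repeated position is consistent. In any other triad, the three values of $d$ sum to $L$ or $2L$, so its inconsistency is $aL/\ell$. Such a triad contains some $z_r$. Hence, $\mathbf C$ is $(3\ell/n,t)$-small, and also $(n^{-8/9},t)$-small for large $n$.

By Step 1 and (O2), every rival has $F_{\mathbf B}(36t)<n^{-2}<\eta_n$. Lemma 1 gives first $\kappa(\mathbf B)<108t$ and then $|\beta_{ij}|\le K$, since any two items are joined by at most $L$ known comparisons. Lemma 3 yields $F_{\mathbf B}(s)\ge\delta^2/3$. By (O1), $(3\ell/n,t)\leadsto(\delta^2/3,s)$ for arbitrarily large $n$, so $c=\delta^2/3$ works.

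**Step 3.** *For $0<s<t$, we have $(\eta,t)\leadsto(\eta',s)$ for every $\eta$ and every $\eta'<1$.*

We may assume that $\eta<\eta'$. Choose $a\in(s,t)$, and then $q\ge3$ and $\sigma>0$ with
$$3/q+6\sigma<1-\eta'\qquad\text{and}\qquad a-3\sigma\ge s.$$
Take $\varepsilon\le\varepsilon_0$ from Lemma 4 with $a+\varepsilon<t$, and take $\ell\ge1+3a/\varepsilon$. Consider the completion $\mathbf C=\mathbf C_{\varepsilon/3}$ for $G(q,m,\ell)$, and let $m$ grow.

A directed path between different blocks has at least $\ell$ arcs, and there is no directed path between two inner items of one block. Hence, $\gamma_{ij}=0$ for any two inner items. The number of other items does not depend on $m$, so the share of inconsistent triads in $\mathbf C$ tends to zero. Moreover, $\kappa(\mathbf C)<a+\varepsilon/2$ by Lemma 2.

Apply Step 2 to the levels $a+\varepsilon/2<a+\varepsilon$. For large $m$, (O2) shows that every rival has $F_{\mathbf B}(a+\varepsilon)$ below any positive number, that is, $\kappa(\mathbf B)<a+\varepsilon$. Thus, Lemma 4 applies to every rival.

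The exceptional cross pairs of Lemma 4 lie in a share of at most $\sigma m^2\eta_n\le6\sigma$ of the triads. The share of triads meeting three different blocks tends to $(q-1)(q-2)/q^2>1-3/q$. If such a triad contains no exceptional pair, its inconsistency is at least $2(a-\sigma)-(a+\sigma)\ge s$. Therefore, $F_{\mathbf B}(s)\ge\eta'$ for large $m$. As $\mathbf C$ is eventually $(\eta,t)$-small, (O1) proves the claim.

**Step 4.** *Statement (6) holds.*

Choose $a\in(s,t)$, and let
$$\lambda=(a-s)/15,\qquad q\ge1+a/\lambda,\qquad\sigma=\min\{\lambda;1/2\}.$$
Take $\ell$ so large that $\varepsilon=\lambda/\ell$ satisfies $\varepsilon\le\varepsilon_0$ in Lemma 4 and $a+2\varepsilon<t$. Take $m$ as required by that lemma.

Extend $G(q,m,\ell)$ by ordering the inner items of each block and adding an arc from every inner item to every later one in its block. In the new CDAG, reachability is a linear order. Let $\mathbf C=\mathbf C_\varepsilon$ for this graph.

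Since $d(x_1,y_q)-1\ge(q-1)\ell\ge a/\varepsilon$, we have $\gamma_{x_1y_q}=0$, so the triad $\{o,x_1,y_q\}$ is consistent in $\mathbf C$. Hence, there is $\eta'<1$ such that $\mathbf C$ is $(\eta',s')$-small for every $s'>a+\varepsilon$. By Step 3 and (O2), every rival $\mathbf B$ has $\kappa(\mathbf B)\le a+\varepsilon$.

A rival is also a violation-free completion for $G(q,m,\ell)$, so Lemma 4 and (2) apply. As $\sigma<1$, between any two blocks there is a cross pair $(i',j')$ with $\beta_{i'j'}\ge a-\lambda$. Repeated use of Lemma 1(c) gives
$$\beta_{ij}\ge\beta_{i'j'}-\varepsilon\,[d(i,i')+d(j',j)]\tag{8}$$
whenever $i'$ is reachable from $i$ and $j$ is reachable from $j'$.

Let $i\ne o$ precede $j$, and consider the interval from $i$ to $j$ in the linear order.

- Suppose that it contains at least two entire blocks. Choose $(i',j')$ as above between the first and the last of them. Both distances in (8) are at most $\ell+2$, so $\beta_{ij}\ge a-\lambda-2(\ell+2)\varepsilon\ge a-7\lambda$.
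- Otherwise, $d(i,j)\le2\ell+3$. Apply (8) with $(i',j')$ the first arc of a shortest path from $i$ to $j$. This gives $\beta_{ij}\ge a-(2\ell+2)\varepsilon\ge a-4\lambda$.

Together with $\beta_{oj}=a$ and (2), this shows that $a-7\lambda\le\beta_{ij}\le a+\lambda$ whenever $i$ precedes $j$. Every triad of $\mathbf B$ therefore has inconsistency at least $a-15\lambda=s$.

By (O1), $(\eta',a+2\varepsilon)\leadsto(1,s)$. By Step 3, $(\eta,t)\leadsto(\eta',a+2\varepsilon)$. Transitivity gives (6). ∎

The graph of Step 1 already shows the conflict behind the theorem.

**Example 1.** Consider $H(3,1,0)$, which has eight items. Each missing entry $b=\beta_{uy}$ gives inconsistency $|b|$ to the three triads $\{x,u,y\}$, and inconsistency $|2a-b|$ to the single triad $\{u,v,y\}$. The entries $\beta_{xv}$ behave in the same way. All other triads are consistent if these six entries are equal and $\beta_{ij}=0$ within $X$ and within $Y$.

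The geometric consistency index minimises $3b^2+(2a-b)^2$, so it chooses $b=a/2$. The logarithmic row sums of $u$ and $v$ are then $-a/2$ and $a/2$, contradicting the arc $u\to v$. The lexicographic ranking does not worsen one triad in order to improve three. It chooses $b=a$, and the row sums are $a$ and $-a$.

**Remark 1.** Suppose that (7) always holds with $\mathbf C\prec\mathbf D$. This is true for the mean of $f(\tau_{ijk})$ with a strictly increasing $f$, and for its mixtures with the Koczkodaj index. Then (5) follows even if we only require a violation-free completion $\mathbf B\preceq\mathbf C$ for each completion $\mathbf C$. To see this, call every such $\mathbf B$ a rival. Strictness was needed only in (O1) and in the bound $\kappa(\mathbf B)<9a$ of Step 1, and it now comes from (7). Thus, no rule for selecting among optimal completions can rescue such an index if it fails (5).

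### 3.3 Characterisations of the Koczkodaj index and the lexicographic ranking

**Corollary 1.** *Let $I$ be a real-valued triad-based index that is continuous on $3\times3$ matrices. It avoids ordinal violations with a row-average method if and only if it is a strictly increasing function of the Koczkodaj index.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, let $g(t)$ be the common value of $I$ on the $3\times3$ matrices with inconsistency $t\ge0$. The function $g$ is continuous, and it is strictly increasing by (5).

If $\kappa(\mathbf B)=0$, then $I(\mathbf B)=g(0)$ by Definition 4. Otherwise, (5) gives $g(s)<I(\mathbf B)<g(t)$ for all $0\le s<\kappa(\mathbf B)<t$. By continuity, $I(\mathbf B)=g(\kappa(\mathbf B))$. ∎

For instance, adding any fixed positive multiple of the geometric consistency index to the Koczkodaj index destroys the property, however small the multiple is.

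**Theorem 2.** *For any row-average method, the lexicographic ranking is the only triad-based and independent inconsistency ranking that avoids ordinal violations.*

*Proof.* The lexicographic ranking is triad-based and satisfies (5). Under this ranking, $\mathbf B\prec\mathbf C$ holds exactly if $F_{\mathbf C}-F_{\mathbf B}$ is positive at some point and non-negative beyond it. Every pointwise larger function inherits this property, which proves independence.

Conversely, let $\preceq$ have the three properties. Matrices with the same function $F$ are equivalent by Definition 4. It remains to show that $\mathbf B'\prec\mathbf C'$ if $\mathbf B'$ is lexicographically smaller than $\mathbf C'$.

Let $t$ be the largest point where $F_{\mathbf B'}$ and $F_{\mathbf C'}$ differ, and let $\eta=F_{\mathbf C'}(t)-F_{\mathbf B'}(t)>0$. Choose $s\in(0,t)$ such that both functions are constant on $(s,t]$, and choose $n$ with $\eta_n\le\eta$. Let $\mathbf B$ be a $3\times3$ matrix with inconsistency $s$. Let $\mathbf C$ be the $n\times n$ matrix with $c_{12}=1/c_{21}=e^t$ and all other entries equal to one. The two differences compare as follows:

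| | on $(0,s]$ | on $(s,t]$ | on $(t,\infty)$ |
|---|---|---|---|
| $F_{\mathbf C}-F_{\mathbf B}$ | $\eta_n-1$ | $\eta_n$ | $0$ |
| $F_{\mathbf C'}-F_{\mathbf B'}$ | at least $\eta-1$ | $\eta$ | $0$ |

Theorem 1 gives $\mathbf B\prec\mathbf C$, and independence gives $\mathbf B'\prec\mathbf C'$. ∎

Both axioms are needed among triad-based rankings. The Koczkodaj index avoids ordinal violations, and the geometric consistency index is independent.

### 3.4 A given number of items

Theorem 1 excludes the index $I_p=\sum_{i<j<k}\tau_{ijk}^p$ for every fixed $p\ge1$. If the number of items is known, however, a large exponent suffices.

**Theorem 3.** *Let the weights be derived by the logarithmic least squares method.*

*(a) If $p\ge n\log n$, then every $I_p$-optimal completion of a CDAG-based matrix with $n$ items is violation-free.*

*(b) Let $0<c<1$. For all sufficiently large $n$, there is a CDAG with $n$ items such that, for every $\alpha>1$ and every $1\le p\le c\,n\log n$, all $I_p$-optimal completions have an ordinal violation.*

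*Proof.* See the Appendix. ∎

Part (a) shows that the comparison of different sizes in Definition 4 cannot be dropped. The size-dependent index $I_{n\log n}$ avoids ordinal violations, but it fails (5) for every $n\ge4$. It prefers a matrix with only $n-2$ inconsistent triads, all at level $t$, to one whose triads are all slightly below $t$.

## 4 Conclusions

We have determined all triad-based inconsistency rankings whose minimisation respects acyclic preferences of a common intensity. They must give absolute priority to the worst triad. The answer is the same for every row-average method, so changing the weighting method within this class cannot repair an unsuitable index. Continuity then leaves the Koczkodaj index, while independence leaves the lexicographic ranking. The necessary condition carries over to any larger domain of incomplete matrices that contains the CDAG-based ones.

The characterisation does not cover indices outside Definition 4, such as those defined through the dominant eigenvalue, or methods with explicit ordinal constraints. Its proof uses arbitrarily large graphs and all intensities. It remains open which rankings avoid violations when the size or the intensity is fixed, and what the threshold of Theorem 3 is for eigenvector weights.

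## Appendix

*Proof of Theorem 3.* Multiplying all logarithmic entries by a positive constant preserves both $I_p$-optimality and the order of the weights. Hence, we may assume that $a=1$. The weights are proportional to the row geometric means, so every arc $u\to v$ satisfies
$$n\log\frac{w_u}{w_v}=n-\sum_{z\ne u,v}T_z,\qquad\text{where }T_z=\beta_{uv}+\beta_{vz}+\beta_{zu}.$$
Thus, the arc is violated if and only if the mean of the $T_z$ is at least $n/(n-2)$.

(a) By Jensen's inequality, a completion with a violation has
$$I_p\ge(n-2)\left(\frac n{n-2}\right)^p\ge(n-2)e^{2p/n}\ge(n-2)n^2>\binom n3\ge I_p(\mathbf C_0).$$
It is therefore not optimal.

(b) Choose an integer $k\ge3$ and $0<\delta<1/(2k)$ such that $2-3/k-k\delta>2c$. We use a family of graphs from Csató and Rónyai (2016), but with layers of unequal size:
$$u\to v\to Z_1\to\dots\to Z_k\qquad\text{and}\qquad u\to Z_k.$$
The layers $Z_2,\dots,Z_k$ have $\lfloor\delta n/k\rfloor$ items each, and $Z_1$ contains the remaining items. For large $n$, every layer has at least $\delta n/(2k)$ items, and $Z_1$ contains a share of at least $1-\delta$ of the items other than $u,v$. Put
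$$\xi=n^{1/p}\qquad\text{and}\qquad r=\frac{k}{k-2+\xi+\xi^2}.$$

*An upper bound on the optimum.* Order the classes as $\{u\},\{v\},Z_1,\dots,Z_k$. Start with logarithmic entries $r$ from an earlier class to a later one, and $0$ within a class. Increase the entry $(u,v)$ by $r(\xi^2-1)$. Decrease the entries $(u,z)$ and $(v,z)$ by $r(\xi-1)$ for all $z\in Z_k$, keeping skew-symmetry.

The entries around the cycle of classes now sum to $r(k-2+\xi+\xi^2)=k$, as do the known entries. Hence, adding suitable differences $g_i-g_j$, with $g$ constant on each class, produces a completion without changing any triad.

In this completion, a triad containing exactly $j$ of the items $u,v$ has inconsistency at most $r\xi^j$. There are at most $n^{3-j}$ such triads. Consequently, every optimal completion $\mathbf B$ has $I_p(\mathbf B)\le3n^3r^p$.

*The triads of an optimal completion.* Fix three different classes, exactly $j$ of which are among $\{u\},\{v\}$. At least $[\delta n/(2k)]^{3-j}$ triads take one item from each. By Jensen's inequality, their mean inconsistency in $\mathbf B$ is at most
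$$\left[3(2k/\delta)^3n^jr^p\right]^{1/p}\le r\xi^{j+\delta},\tag{9}$$
provided that $n^\delta\ge3(2k/\delta)^3$.

Pick $z_i\in Z_i$ independently and uniformly for $1\le i\le k$. For a fixed $i$, triangulate the polygon $u,v,z_1,\dots,z_k$ by the diagonals from $z_i$. The signed sums of the entries around the $k$ triangles add up to $k$, and one of them is $T_{z_i}$. Among the other $k-1$ triangles, exactly one contains $u$ or $v$ if $i=1$, and at most two do in general. None of them contains both.

Take expectations, apply (9), and average over $i$ in proportion to $|Z_i|$. The mean of $T_z$ over all $z\ne u,v$ is then at least
$$\psi(x)=k-k\,\frac{\xi^\delta\,[k-2+\xi+\delta(\xi-1)]}{k-2+\xi+\xi^2},\qquad\text{where }\xi=e^x,\quad x=\frac{\log n}{p}\ge\frac1{cn}.$$

*The final estimate.* For $x\ge0$, the logarithmic derivative of the fraction with respect to $x$ is
$$\delta+\frac{(1+\delta)\xi}{k-2+\xi+\delta(\xi-1)}-\frac{\xi+2\xi^2}{k-2+\xi+\xi^2}.$$
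The second term is at most $\xi/(k-2+\xi)+\delta$, and the subtracted term is at least $\xi/(k-2+\xi)+1/k$. The whole expression is thus at most $2\delta-1/k<0$, so $\psi$ is increasing.

Direct calculation gives $\psi(0)=1$ and $\psi'(0)=2-3/k-k\delta>2c$. Therefore,
$$\psi(x)\ge\psi\!\left(\frac1{cn}\right)=1+\frac{\psi'(0)}{cn}+O(n^{-2})>\frac n{n-2}$$
for all sufficiently large $n$, uniformly in $p$. Hence $w_u<w_v$, although $u\to v$ is an arc. ∎
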